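# Tight Memory Bounds for Online Integer Distributionally Robust Optimization and Learning Parity with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy must be lost when the data stream of an integer Wasserstein distributionally robust optimization (DRO) problem is compressed. Consider type-1 DRO with unrestricted support, $n$ binary variables, losses in $[0,1]$, and i.i.d. datapoints of $d$ bits, where $2n\le d\le 2^{n/4}$. For $K\ge n$ and horizons between a constant multiple of $K$ and $2^{n/128}$, one-pass algorithms with $Kd$ bits of memory have minimax dynamic regret $\Theta(\sqrt{n/K})$. In the worst case over this class, no summary of the stream beats $K$ raw samples by more than a constant factor. We prove the same square-root law, up to logarithms, for box-constrained sparse support vector machines with logarithmically many features and small radii. Both results follow from a memory–sample lower bound that is quadratic in the inverse signal strength. This bound also proves a conjecture of Garg, Kothari, Liu and Raz: learning an $n$-bit parity in one pass, from equations that are correct with probability $(1+\theta)/2$, requires $\Omega(n^2/\theta^2)$ bits of memory or $2^{\Omega(n)}$ samples.

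## 1 Introduction

Data-driven optimization problems grow with their datasets. In Wasserstein DRO, every observation adds variables and constraints to the reformulation (Mohajerin Esfahani and Kuhn, 2018). This growth is most costly when some decisions are discrete and the problem must be solved repeatedly as data arrive.

Wang and Stellato (2025) address it by maintaining a fixed number of clusters, with mixed-integer problems as their main computational target. They measure the dynamic regret against the full-data DRO solution, and their bound converges to a gap that depends on the clustering. This raises two questions. Is a lasting gap a defect of clustering, or must every method with limited storage have one? If it is unavoidable, how small can it be?

For convex problems with a fixed radius, stochastic approximation attains vanishing error while storing only a few vectors (Nemirovski et al., 2009). For $n$ binary variables, storing $K$ samples gives error $O(\sqrt{n/K})$ (Kleywegt et al., 2002). One could hope to do much better, since an online method may inspect exponentially many samples and update its summary in any way. We show that, in the worst case, it cannot.

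### 1.1 Our contributions

- *A memory bound for weak signals.* Suppose each candidate distribution differs from a reference distribution by a factor $1\pm\theta$. Under a standard extractor condition, we show that identifying the distribution requires either a very long stream or memory proportional to $1/\theta^2$ (Theorem 3.1). The best earlier bound we know under this condition is proportional to $1/\theta$.
- *Learning parity with noise.* We obtain the bound $\Omega(n^2/\theta^2)$ for streams of length $2^{cn}$ (Corollary 3.1). It was conjectured by Garg et al. (2021) and is tight up to a constant.
- *The price of compression for binary decisions.* In the range stated in the abstract, the minimax regret with $Kd$ bits is $\Theta(\sqrt{n/K})$ for every radius schedule (Theorem 4.1). The earlier memory bound would give only $\Omega(n/K)$.
- *Sparse support vector machines.* We consider the mixed-integer example of Wang and Stellato with a box constraint, $\Theta(\log T)$ features, and radii at most $1/5$. With $M$ bits, the minimax regret over $T$ steps is $M^{-1/2}$ up to logarithmic factors, for $\log^2T\lesssim M\lesssim T/\log^2T$ (Theorem 4.2).

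### 1.2 Related work

**Online DRO and scenario reduction.** Classical scenario reduction approximates a distribution in a probability metric (Dupačová et al., 2003), and Wang and Stellato (2025) carry this out online. Chen et al. (2026) study first-order methods for online Wasserstein DRO. Cheng et al. (2026) study the sample complexity of stochastic optimization with integer variables. Our lower bounds concern memory, and they allow summaries that are not distributions at all.

**Streaming optimization.** Dagan et al. (2019) and Andoni et al. (2020) prove space lower bounds for linear prediction and convex support vector machines on a given dataset. Our streams are i.i.d. and may be far longer than statistical accuracy requires. An algorithm can therefore replace forgotten data with fresh data.

**Memory–sample trade-offs.** Raz (2016) proved that noiseless parity learning requires quadratic memory or exponentially many samples. Raz (2017), Garg et al. (2018), and Beame et al. (2018) extended this to broad classes of problems. Continuous problems are treated by Sharan et al. (2019) and in the recent preprint arXiv:2612.42591. The closest work is Garg et al. (2021), who proved the bound $\Omega(n^2/\theta)$ for noisy parity and $\Omega(k\ell/\theta)$ for extractor matrices.

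**Techniques.** We take the truncation of large likelihood ratios from Raz (2017) and Garg et al. (2018). Lemma 3.3 is a version of Chang's (2002) lemma for a random sample. Its proof follows the multiplicative-weights approach to large spectra (Lee, 2017), with a cap as in hard-core constructions (Impagliazzo, 1995; Barak et al., 2009). Our counting arguments are of the sample-compression type (Littlestone and Warmuth, 1986), and random selectors are a standard decoupling device (Bourgain and Tzafriri, 1987). To our knowledge, the backward process of Section 3.2 and its combination with these tools are new.

### 1.3 Notation

For a finite set $\mathcal Y$, let $\mu$ be the uniform distribution on $\mathcal Y$, and let $\langle g,h\rangle=\mathbf E_{y\sim\mu}[g(y)h(y)]$. Operations on functions are pointwise. Let $(a)_+=\max\{a,0\}$. The symbols $c$ and $C$ denote positive absolute constants. We do not optimize constants.

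## 2 The online problem with bounded memory

Let $\mathcal X\subseteq\mathbf R^n$ be compact, and let
$$f(u,x)=\max_{j\le J}\big(a_j(x)^Tu+b_j(x)\big)$$
be a known loss. Datapoints $u_1,u_2,\dots\in\mathbf R^d$ are drawn independently from an unknown distribution $\mathbf P$.

**DRO over time.** We use type-1 Wasserstein balls with unrestricted support, as in the mixed-integer experiment of Wang and Stellato (2025). The radii $\varepsilon_t\ge0$ are known in advance. The worst-case expected loss over the ball around the first $t$ datapoints is (Mohajerin Esfahani and Kuhn, 2018, Theorem 6.3)
$$\bar f_t(x)=\frac1t\sum_{i=1}^tf(u_i,x)+\varepsilon_t\,\omega(x),\qquad \omega(x)=\max_{j\le J}\|a_j(x)\|_*,$$
where $\|\cdot\|_*$ is the dual of the ground norm.

**Dynamic regret.** Let $x_t$ be the decision made after $t$ observations. Following Wang and Stellato, we compare it with the full-data solution one step later:
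$$R(T)=\frac1T\sum_{t=0}^{T-1}\Big(\bar f_{t+1}(x_t)-\min_{x\in\mathcal X}\bar f_{t+1}(x)\Big).$$
We count any initial dataset as part of the stream.

**Definition 2.1 (Bounded-memory algorithm).** An *$M$-bit algorithm* has at most $2^M$ states and a fixed initial state $v_0$. It updates $v_t=\phi_t(v_{t-1},u_t)$ and outputs $\psi_t(v_t)$. The maps $\phi_t,\psi_t$ are arbitrary and may depend on a random seed that is independent of the data.

Computation, the clock, and the seed are free. The definition covers subsamples, sketches, moment summaries, and online clusterings stored in finite precision. For instance, $Q$ microclusters stored with $O(\log T)$ bits per number use $O(Qd\log T)$ bits.

## 3 Memory requirements for weak signals

We first study the problem of identifying a distribution. Let $\mathbf P_0$ be a distribution on a finite set $\mathcal U$, and let $\mathcal Y$ be a finite set of hypotheses. Each $u\in\mathcal U$ defines a function $\xi_u:\mathcal Y\to[-1,1]$, and $\mathbf E_{u\sim\mathbf P_0}[\xi_u(y)]=0$ for every $y$. Given a signal strength $\theta\in(0,1]$, set
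$$\mathbf P_y(u)=\big(1+\theta\,\xi_u(y)\big)\mathbf P_0(u).\tag{1}$$
A hypothesis $y\sim\mu$ is drawn, and the algorithm receives i.i.d. samples from $\mathbf P_y$.

### 3.1 The memory bound

Fix parameters $k,\ell,r\ge16$, where $r=\infty$ is allowed.

**Definition 3.1 (Hit).** A sample $u$ *hits* a function $g:\mathcal Y\to[0,1]$ if
$$\langle g,\xi_u\rangle>2^{-r}\langle g,1\rangle+2^{-\ell}.$$

**Assumption 3.1 (Extractor condition).** For every fixed $g:\mathcal Y\to[0,1]$, a sample $u\sim\mathbf P_0$ hits $g$ with probability at most $2^{-k}$.

**Theorem 3.1 (Memory bound).** *Suppose Assumption 3.1 holds, $0<\theta\le10^{-3}$, and*
$$M\le10^{-7}\,\frac{k\ell}{\theta^2},\qquad T\le2^{\min\{k,\ell,r\}/16}.$$
*Then any $M$-bit algorithm outputs $y$ after $T$ samples with probability at most*
$$132\cdot2^{-\ell/16}+\frac{4\cdot2^{\ell/16}}{|\mathcal Y|}.$$

The next lemma gives two ways to verify the assumption. The second is the hypothesis used by Garg et al. (2021).

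**Lemma 3.1 (Sufficient conditions).**

*(i) Suppose that under $\mathbf P_0$ the variables $\xi_u(y)$, $y\in\mathcal Y$, are $q$-wise independent uniform signs, with $q$ even. With $r=\infty$, each $g:\mathcal Y\to[0,1]$ is hit with probability at most $(q4^\ell/|\mathcal Y|)^{q/2}$.*

*(ii) Let $W\in\{\pm1\}^{\mathcal Z\times\mathcal Y}$. Suppose that every submatrix with at least a $2^{-k}$ fraction of the rows and a $2^{-\ell}$ fraction of the columns has average entry in $[-2^{-r},2^{-r}]$. Then Assumption 3.1 holds for $u=(z,b)$ uniform on $\mathcal Z\times\{\pm1\}$ and $\xi_u(y)=bW(z,y)$.*

**Corollary 3.1 (Learning parity with noise).** *Let $y\in\{0,1\}^n$ be uniform and let $\theta\in(0,1]$. Each sample consists of a uniform $z\in\{0,1\}^n$ and a bit that equals $z^Ty\bmod2$ with probability $(1+\theta)/2$, independently. Any algorithm with at most $cn^2/\theta^2$ bits and $2^{cn}$ samples outputs $y$ with probability at most $C2^{-cn}$.*

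The memory bound is tight. By Hoeffding's inequality, it suffices to store $O(n/\theta^2)$ equations and return the vector that satisfies the most.

### 3.2 Tracing a memory state backward

We now give the construction behind Theorem 3.1, whose hypotheses hold throughout this subsection. By fixing the seed, we may take the algorithm to be deterministic. Set
$$\Gamma=2^{\ell/16},\qquad\rho=2^{-r},\qquad\lambda=5\ln\Gamma,\qquad m=\Big\lfloor\frac{\ln\Gamma}{4000\,\theta^2}\Big\rfloor.$$
The analysis runs the algorithm on samples from the *reference* distribution $\mathbf P_0$. We write $\mathbf E_0$ for the corresponding expectation, and $\xi_i$ for $\xi_{u_i}$.

**Truncated likelihoods.** Define functions on $\mathcal Y$ by $L_0=\tilde L_0=1$ and
$$\tilde L_t=\mathbf E_0\big[L_{t-1}(1+\theta\xi_t)\mid v_t\big],\qquad L_t=\tilde L_t\,\mathbf 1\{\tilde L_t\le4\Gamma\}.\tag{2}$$
Both are determined by $t$ and the state $v_t$. We set them to zero at states of probability zero. Without truncation, $L_t(y)$ would be the likelihood ratio of the current state under $\mathbf P_y$ and $\mathbf P_0$. The mass removed at time $t$ is
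$$\kappa_t=\mathbf E_0\big\langle\tilde L_t,\mathbf 1\{\tilde L_t>4\Gamma\}\big\rangle.$$
If little mass is ever removed, no state strongly favors one hypothesis.

**The backward process.** Fix $t\le T$, and draw independent fair bits $\sigma_1,\dots,\sigma_t\in\{0,1\}$. Start from $h_t=\mathbf 1\{\tilde L_t>4\Gamma\}$. For $i=t,t-1,\dots,1$, call time $i$ *active* if $u_i$ hits $h_iL_{i-1}/(4\Gamma^2)$, and set
$$h_i'=h_i\big(1+2\theta\sigma_i\mathbf 1\{i\text{ active}\}\,\xi_i\big),\qquad h_{i-1}=h_i'\,\mathbf 1\{h_i'\le\Gamma\}.\tag{3}$$
Thus $0\le h_i\le\Gamma$ and $0\le h_i'\le2\Gamma$.

The active times are those at which a sample contributes to the large likelihood ratio at time $t$. We keep each active sample with probability one half and double its effect, which preserves expectations. The discarded active samples are then rare events that can be predicted from the kept ones and the final state. This limits their number.

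**Lemma 3.2 (Few active times).** *With probability at least $1-2\Gamma^{-4}$, fewer than $m$ times are active.*

Bounding the product of $m$ factors in (3) by $e^{2\theta m}$ would give only a memory bound proportional to $1/\theta$. To reach $1/\theta^2$ we need cancellation among the factors, although the active times depend on the whole stream. The next lemma gives this cancellation for all subsets at once.

**Lemma 3.3 (Cancellation in every subsample).** *With probability at least $1-\Gamma^{-4}$, every set $H\subseteq\{1,\dots,T\}$ satisfies*
$$\mu\Big\{y:\sum_{i\in H}\xi_i(y)>14\sqrt{\lambda|H|}\Big\}<\Gamma^{-5}.$$

Together, these lemmas show that the cap in (3) is rarely reached. This gives the estimate from which Theorem 3.1 follows.

**Lemma 3.4 (Truncated mass).** *For every $t\le T$, we have $\kappa_t\le132\,\Gamma^{-2}$.*

## 4 Online regret analysis

We now construct optimization problems in which every good decision reveals the hidden hypothesis.

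### 4.1 Binary decisions

Let $\mathcal X=\{0,1\}^n$. Let $\mathcal F_{n,d}$ be the set of maximum-of-affine losses that take values in $[0,1]$ on $\{0,1\}^d\times\mathcal X$. Define
$$\mathcal R_{n,d}(M,T)=\sup_{f\in\mathcal F_{n,d}}\ \inf_{M\text{-bit algorithms}}\ \sup_{\mathbf P\text{ on }\{0,1\}^d}\mathbf E[R(T)].$$

**Theorem 4.1 (Price of compression).** *Let $n\ge C$, $2n\le d\le2^{n/4}$, $K\ge n$, and $CK\le T\le2^{n/128}$. For every ground norm and radius schedule,*
$$c\sqrt{n/K}\ \le\ \mathcal R_{n,d}(Kd,T)\ \le\ C\sqrt{n/K}.$$
*The upper bound is attained by solving the DRO problem centered at the first $K$ samples.*

In this range, a longer stream improves the worst-case regret by at most a constant factor. Halving the regret costs a constant factor in memory, and dividing it by $s$ costs a factor of order $s^2$.

### 4.2 Sparse SVM

The hard loss in Theorem 4.1 has exponentially many pieces. At the cost of logarithmic factors, two pieces suffice. Let $u\in\mathbf R^n$ be a covariate multiplied by its label, and consider
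$$f(u,x)=(1-u^Tx)_+,\qquad\mathcal X=\{x\in[-1,1]^n:\|x\|_0\le n/2\}.$$
We use the $\ell_1$ ground norm, so $\omega(x)=\|x\|_\infty$. This is the sparse support vector machine (SVM) of Wang and Stellato (2025), with a box added to make $\mathcal X$ compact. Let $\mathcal R_n^{\rm svm}(M,T)$ be the minimax expected regret of $M$-bit algorithms over distributions supported on $\{\|u\|_\infty\le4/n\}$.

**Theorem 4.2 (Sparse SVM regret).** *Let $n\ge C$ be a multiple of $4$, $M\ge n^2$, and $Cn^2M\le T\le2^{n/64}$. If all radii are at most $1/5$, then*
$$\frac{c}{n\sqrt M}\ \le\ \mathcal R_n^{\rm svm}(M,T)\ \le\ C\sqrt{\frac{n\log M}{M}}.$$

For $n=4\lceil16\log_2T\rceil$, both bounds are within a factor $O(\log T)$ of $M^{-1/2}$. In particular, a method that stores $Q$ cluster summaries in $O(\log T)$-bit precision has worst-case regret $\Omega(Q^{-1/2}/\log^2T)$ in this range. This holds however the clusters are chosen and used.

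**Remark on scope.** Some exponential limit on the horizon is necessary. With $2^n\,\mathrm{poly}(n/\delta)$ samples, an algorithm can test binary decisions one at a time and reach accuracy $\delta$ with $O(n+\log(1/\delta))$ bits. Also, our bounds concern storage. They do not restrict methods that retain the whole dataset and recluster it before each solve.

## 5 Conclusions

We showed that a lasting regret gap is unavoidable for integer DRO with bounded memory, over horizons up to exponential in the number of variables. For general binary problems in the range of Theorem 4.1, the gap has the same order as that of a stored subsample. Any larger gain from compression must therefore use structure in the loss or the distribution. For sparse SVMs with logarithmically many features, the structure of the loss yields at most logarithmic savings. The underlying memory bound also settles the one-pass memory complexity of learning parity with noise, up to constants, for streams of length $2^{cn}$.

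## References

- A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.
- B. Barak, M. Hardt, and S. Kale. The uniform hardcore lemma via approximate Bregman projections. *SODA*, 2009.
- P. Beame, S. Oveis Gharan, and X. Yang. Time-space tradeoffs for learning finite functions from random evaluations, with applications to polynomials. *COLT*, 2018.
- J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 1987.
- M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 2002.
- G. Chen, S. Fattahi, and S. Shafiee. Wasserstein distributionally robust online learning. arXiv:2602.20403, 2026.
- H. Cheng, Y. Zheng, M. Molinaro, and A. Basu. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239, 2026.
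- Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- J. Dupačová, N. Gröwe-Kuska, and W. Römisch. Scenario reduction in stochastic programming. *Math. Program.*, 2003.
- S. Garg, P. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. *APPROX/RANDOM*, 2021.
- S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.
- R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.
- A. Kleywegt, A. Shapiro, and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim.*, 2002.
- J. R. Lee. Covering the large spectrum and generalized Riesz products. *SIAM J. Discrete Math.*, 2017.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- Memory-sample tradeoffs in high-dimensional statistics. Preprint, arXiv:2612.42591.
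- P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.*, 2018.
- A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.
- R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.
- V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
- I. Wang and B. Stellato. Fast online distributionally robust optimization via data compression. arXiv:2504.08097, 2025.

## A Proofs of Section 3 results

**Proof of Lemma 3.1.** (i) The variable $\langle g,\xi_u\rangle$ is a linear combination of signs whose squared coefficients sum to at most $1/|\mathcal Y|$. Its $q$-th moment is the same as for independent signs. It is therefore at most the corresponding Gaussian moment, which is at most $(q/|\mathcal Y|)^{q/2}$. Markov's inequality gives the claim.

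(ii) Fix $g$ and $b$. Suppose that the rows $z$ for which $(z,b)$ hits $g$ form at least a $2^{-k}$ fraction of $\mathcal Z$. Let $\bar\xi$ be the average of $\xi_{(z,b)}$ over these rows. Every $A\subseteq\mathcal Y$ satisfies
$$\langle\mathbf 1_A,\bar\xi\rangle\le2^{-r}\mu(A)+2^{-\ell}.$$
This follows from the hypothesis if $\mu(A)\ge2^{-\ell}$, and from $|\bar\xi|\le1$ otherwise. Integrating over the sets $A=\{g>s\}$, $s\in[0,1]$, gives $\langle g,\bar\xi\rangle\le2^{-r}\langle g,1\rangle+2^{-\ell}$. This contradicts the choice of the rows. ∎

**Parameter inequalities.** The hypotheses of Theorem 3.1 imply $\Gamma\ge2$, $\lambda>3$, $2^{-\ell}=\Gamma^{-16}$, and
$$T\le\Gamma,\qquad T\rho\le\tfrac12,\qquad 2T\le2^{k/8}.\tag{4}$$
Since $\ln\Gamma/(4000\theta^2)>100$, we have $m\ge\ln\Gamma/(5000\theta^2)$. Hence
$$m\ge200\ln\Gamma,\qquad M\le\frac{km}{16},\qquad28\,\theta\sqrt{\lambda m}\le\frac{28}{\sqrt{800}}\ln\Gamma\le\ln\Gamma.\tag{5}$$

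**Proof of Lemma 3.2.** Condition on $u_1,\dots,u_t$, and run the process backward. Whether time $i$ is active is determined before $\sigma_i$ is revealed. The bits at successive active times are therefore independent and fair, where we pad with fresh bits after the last active time. By Hoeffding's inequality and (5), the probability that fewer than $m/4$ of the first $m$ such bits are zero is at most $e^{-m/8}\le\Gamma^{-4}$.

We now remove the conditioning. It remains to bound the probability of the event $\mathcal E$ that there are at least $m$ active times and that at least $m/4$ of the first $m$, in backward order, have bit zero.

Fix a state $v$ and disjoint sets $I_0,I_1\subseteq\{1,\dots,t\}$ with $|I_0|+|I_1|=m$ and $|I_0|\ge m/4$. Let $\hat h_t$ be the value that $h_t$ takes when $v_t=v$. Define $\hat h_{t-1},\dots,\hat h_0$ by (3), with $\sigma_i\mathbf 1\{i\text{ active}\}$ replaced by $\mathbf 1\{i\in I_1\}$. These functions depend on the data only through $(u_i)_{i\in I_1}$. Let $\mathcal E(v,I_0,I_1)$ be the event
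$$u_i\text{ hits }\hat h_iL_{i-1}/(4\Gamma^2)\quad\text{for every }i\in I_0.$$
This event does not require $v_t=v$.

Condition on $(u_i)_{i\in I_1}$, and reveal the other samples in increasing order of time. For $i\in I_0$, the function $\hat h_iL_{i-1}/(4\Gamma^2)$ takes values in $[0,1]$ and is known before $u_i$ is revealed. The sample $u_i$ still has law $\mathbf P_0$. By Assumption 3.1, $\mathcal E(v,I_0,I_1)$ has probability at most $2^{-k|I_0|}\le2^{-km/4}$.

On $\mathcal E$, take $v=v_t$, and split the first $m$ active times into $I_0$ and $I_1$ according to their bits. Then $\hat h_i=h_i$ for all $i\ge\min(I_0\cup I_1)$, so $\mathcal E(v,I_0,I_1)$ occurs. There are at most $2^M(2T)^m$ triples $(v,I_0,I_1)$. By (4) and (5), the probability of $\mathcal E$ is at most
$$2^M(2T)^m2^{-km/4}\le2^{-km/16}\le2^{-m}\le\Gamma^{-4}.\qquad∎$$

**Proof of Lemma 3.3.** Let $\alpha=e^{-\lambda}=\Gamma^{-5}$, and let $\delta_j=4\sqrt{\lambda/j}$ for integers $j\ge1$. Note that $\delta_j\le1$ exactly when $j\ge16\lambda$.

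*Step 1: the exceptional event.* Given $j\ge16\lambda$ and a list of distinct times $i_1,\dots,i_N$, define
$$g_0=\alpha,\qquad g_s=\min\big\{1,\ g_{s-1}(1+\delta_j\xi_{i_s}/2)\big\}.$$
Let $\mathcal B_j$ be the event that, for some list of length $N<j$, at least $j$ samples at times outside the list hit $g_N$. For a fixed list, the outside samples are independent of $g_N$. There are at most $(2T)^j$ lists and $T^j$ choices of $j$ outside times. Thus $\mathcal B_j$ has probability at most $(2T^22^{-k})^j\le e^{-j}$, by (4). The union of these events has probability at most $2e^{-16\lambda}\le\Gamma^{-4}$. Assume from now on that none of them occurs.

*Step 2: few samples correlate with a dense set.* Let $A\subseteq\mathcal Y$ be any set with $\mu(A)\ge\alpha$, and let $\gamma_i$ be the average of $\xi_i$ over $A$. We claim that
$$\#\{i\le T:\gamma_i\ge\delta_j\}<2j\qquad\text{for every }j\ge1.\tag{6}$$
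This is immediate if $\delta_j>1$, so let $j\ge16\lambda$. Build a list greedily: while some unused time $i$ has $\gamma_i\ge\delta_j$ and $u_i$ does not hit the current function $g_s$, append $i$. Let $N\le T$ be the final length.

Let $o_s=\big(g_{s-1}(1+\delta_j\xi_{i_s}/2)-1\big)_+$ be the amount removed by the cap at step $s$. Since $u_{i_s}$ does not hit $g_{s-1}$,
$$\langle g_s+o_s,1\rangle\le(1+\rho)\langle g_{s-1},1\rangle+2^{-\ell}.$$
Induction and (4) give
$$\Big\langle g_N+\sum_{s\le N}o_s,\,1\Big\rangle\le(1+\rho)^T(\alpha+T2^{-\ell})\le4\alpha.$$
The average of $\sum_so_s$ over $A$ is therefore at most $4$.

Next, $\ln(1+w)\ge w-w^2$ for $|w|\le1/2$, and $\ln(1+o_s)\le o_s$. Hence
$$\ln g_s\ge\ln g_{s-1}+\frac{\delta_j}2\xi_{i_s}-\frac{\delta_j^2}4-o_s.$$
Sum over $s$, average over $A$, and use $g_N\le1$ and $\gamma_{i_s}\ge\delta_j$. We obtain
$$0\ge-\lambda+\frac{N\delta_j^2}{4}-4,\qquad\text{so}\qquad N\le j\,\frac{\lambda+4}{4\lambda}<j.$$
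Every unused time with $\gamma_i\ge\delta_j$ has a sample that hits $g_N$. Since $\mathcal B_j$ does not occur, there are fewer than $j$ such times. This proves (6).

*Step 3: summation.* By (6), for $s\ge2$ the $s$-th largest $\gamma_i$ is less than $\delta_{\lfloor s/2\rfloor}\le4\sqrt{3\lambda/s}\le7\sqrt{\lambda/s}$. The last bound also holds for $s=1$, since $\gamma_i\le1$. Every $H$ therefore satisfies
$$\sum_{i\in H}\gamma_i\le14\sqrt{\lambda|H|}.$$
If the set in the statement had measure at least $\alpha$, taking it as $A$ would contradict this inequality. ∎

**Proof of Lemma 3.4.** Let $Z_i=\mathbf E_0\langle h_i,\tilde L_i\rangle$, where the expectation includes the bits $\sigma$. Then $Z_t=\kappa_t$.

The function $h_i$ is determined by $v_i$ and $(u_j,\sigma_j)_{j>i}$. The latter variables are independent of $u_1,\dots,u_i$. Thus (2) gives
$$Z_i=\mathbf E_0\langle h_iL_{i-1},1+\theta\xi_i\rangle.\tag{7}$$
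If $i$ is not active, then by Definition 3.1,
$$\theta\langle h_iL_{i-1},\xi_i\rangle\le\theta\rho\langle h_i,L_{i-1}\rangle+4\theta\Gamma^{-14}.$$
Because $\theta\le1+\theta\xi_i$, equation (7) implies $\theta\,\mathbf E_0\langle h_i,L_{i-1}\rangle\le Z_i$. Therefore
$$(1-\rho)Z_i\le\mathbf E_0\big\langle h_i(1+\theta\mathbf 1\{i\text{ active}\}\xi_i),L_{i-1}\big\rangle+\Gamma^{-14}=\mathbf E_0\langle h_i',L_{i-1}\rangle+\Gamma^{-14}.$$
The equality holds because $\sigma_i$ has mean $1/2$ and is independent of the samples and of $(\sigma_j)_{j>i}$. Using $L_{i-1}\le\min\{\tilde L_{i-1},4\Gamma\}$ and $h_i'\le2\Gamma$, we get
$$(1-\rho)Z_i\le Z_{i-1}+8\Gamma^2\,\mathbf E_0\,\mu\{h_i'>\Gamma\}+\Gamma^{-14}.\tag{8}$$

We next bound $V=\sum_{i\le t}\mu\{h_i'>\Gamma\}$. Once the cap is exceeded at a point $y$, the process stays zero there. Hence $V\le1$ always.

Suppose the events of Lemmas 3.2 and 3.3 hold. Let $H_i$ be the set of active times $j\ge i$ with $\sigma_j=1$. Then $|H_i|<m$ and
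$$h_i'\le\exp\Big(2\theta\sum_{j\in H_i}\xi_j\Big).$$
By (5), $h_i'(y)>\Gamma$ implies $\sum_{j\in H_i}\xi_j(y)>14\sqrt{\lambda|H_i|}$. Lemma 3.3 now gives $V\le T\Gamma^{-5}\le\Gamma^{-4}$. Adding the failure probabilities of the two lemmas yields $\mathbf E_0V\le4\Gamma^{-4}$.

Multiply (8) by $(1-\rho)^{i-1}$ and sum over $i\le t$. Since $(1-\rho)^t\ge1/2$ by (4),
$$\tfrac12\kappa_t\le Z_0+32\Gamma^{-2}+T\Gamma^{-14}\le Z_0+33\Gamma^{-2}.$$
Finally, $h_0\le\Gamma h_t$, and $\tilde L_t>4\Gamma$ wherever $h_t=1$. Thus
$$Z_0=\mathbf E_0\langle h_0,1\rangle\le\Gamma\,\mathbf E_0\langle h_t,1\rangle\le\tfrac14\kappa_t.$$
Combining the last two displays gives $\kappa_t\le132\,\Gamma^{-2}$. ∎

**Proof of Theorem 3.1.** Write $L_t(v,y)$ for the value of $L_t(y)$ at state $v$, and let
$$Q_t(v,y)=\mathbf P_0(v_t=v)\,L_t(v,y).$$
By (1) and (2),
$$\mathbf P_0(v_t=v)\,\tilde L_t(v,y)=\sum_{(v',u):\,\phi_t(v',u)=v}Q_{t-1}(v',y)\,\mathbf P_y(u).$$
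Induction shows that $Q_t(v,y)\le\mathbf P_y(v_t=v)$, and that $Q_t/|\mathcal Y|$ has total mass $1-\sum_{i\le t}\kappa_i$.

The joint law of $(v_T,y)$ is therefore $Q_T/|\mathcal Y|$ plus a nonnegative measure of mass $\sum_{t\le T}\kappa_t$. This mass is at most $132/\Gamma$, by Lemma 3.4 and (4). Since $L_T\le4\Gamma$, the measure $Q_T/|\mathcal Y|$ gives mass at most $4\Gamma/|\mathcal Y|$ to the event $y=\psi_T(v_T)$. Adding the two bounds proves the theorem. ∎

**Proof of Corollary 3.1.** We may assume $n\ge64$. The samples have the form (1), with $(z,b)$ uniform on $\{0,1\}^{n+1}$ under $\mathbf P_0$ and $\xi_{(z,b)}(y)=(-1)^{b+z^Ty}$. These signs are uniform and pairwise independent. Lemma 3.1(i) gives Assumption 3.1 with $k=\ell=n/4$ and $r=\infty$. Theorem 3.1 then proves the claim for $\theta\le10^{-3}$.

For $\theta>10^{-3}$, we use the main theorem of Raz (2016). It states that, for some absolute $c'>0$, an algorithm with $c'n^2$ bits and $2^{c'n}$ noiseless samples outputs $y$ with probability $O(2^{-c'n})$. An algorithm given noiseless samples can add the noise using its seed. The claim follows for $c\le10^{-6}c'$. ∎

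## B Proofs of Section 4 results

Let $F(x)=\mathbf E_{\mathbf P}f(u,x)$ and $G_t=F+\varepsilon_t\omega$. Define
$$D_t=\sup_{x\in\mathcal X}\Big|\frac1t\sum_{i\le t}f(u_i,x)-F(x)\Big|.$$
Every decision satisfies
$$\bar f_{t+1}(x_t)-\min\bar f_{t+1}\ge G_{t+1}(x_t)-\min G_{t+1}-2D_{t+1}.\tag{9}$$
If $t\ge1$ and $x_t$ solves the DRO problem of radius $\varepsilon_{t+1}$ centered at the first $\min\{t,K\}$ samples, then
$$\bar f_{t+1}(x_t)-\min\bar f_{t+1}\le2D_{\min\{t,K\}}+2D_{t+1}.\tag{10}$$
In the upper bounds, we let $x_0$ minimize $\omega$. This step contributes $O(1/T)$ to the regret.

**Proof of Theorem 4.1.** Hoeffding's maximal inequality gives $\mathbf ED_t\le\sqrt{n/t}$. Averaging (10) over $t$ proves the upper bound.

For the lower bound, let $q=2\lfloor d/(2n)\rfloor$, so that $d/2\le qn\le d$. Identify $\mathcal Y=\mathcal X$ with the field of $2^n$ elements. Read the first $qn$ bits of $u\in\{0,1\}^d$ as the coefficients of a polynomial $p_u$ of degree less than $q$. Let $\xi_u(x)=\pm1$ according to the first bit of $p_u(x)$. Under the uniform distribution $\mathbf P_0$, these signs are uniform and $q$-wise independent, by polynomial interpolation.

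Take $\ell=n/4$ and $r=\infty$. Since $q\le2^{n/4}$, Lemma 3.1(i) bounds the probability of a hit by
$$(q2^{-n/2})^{q/2}\le2^{-qn/8}\le2^{-d/16}.$$
Thus Assumption 3.1 holds with $k=d/16\ge n/8$.

We next define the loss. For binary $w'$, let $\Delta(w,w')=\sum_j\big(w_j(1-w_j')+w_j'(1-w_j)\big)$. This function is affine in $w$, and it equals the Hamming distance when $w$ is binary. Set
$$f(u,x)=\max_{u'\in\{0,1\}^d,\ x'\in\{0,1\}^n}\Big(\frac{1-\xi_{u'}(x')}2-\Delta(u,u')-\Delta(x,x')\Big).$$
This loss is a maximum of affine functions and equals $(1-\xi_u(x))/2$ at binary points. Its slopes in $u$ do not depend on $x$, so $\omega$ is constant. Under $\mathbf P_y$, pairwise independence gives
$$F(x)=\frac12-\frac\theta2\,\mathbf 1\{x=y\}.$$

Choose $\theta=10^{-5}\sqrt{n/K}$. Then $\theta\le10^{-3}$ and $Kd\le10^{-7}k\ell/\theta^2$. For uniform $y$ and large $n$, Theorem 3.1 shows that each $x_t$ with $t<T$ equals $y$ with probability at most $1/2$. By (9), the expected regret averaged over $y$ is at least
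$$\theta/4-4\sqrt{n/T}.$$
This is at least $\theta/8$ when $T\ge CK$. Some $y$ has expected regret at least this average. ∎

**Proof of Theorem 4.2.** Let $\zeta_i$ be independent uniform signs. Symmetrization and contraction give
$$\mathbf ED_t\le4\,\mathbf E\Big\|\frac1t\sum_{i\le t}\zeta_iu_i\Big\|_1\le\frac{16}{\sqrt t}.$$

*Upper bound.* Round each coordinate to the nearest multiple of $1/(nM)$. This changes each loss by at most $1/M$ and uses $O(n\log M)$ bits per sample. We can therefore store $K\ge cM/(n\log M)$ samples. Inequality (10) holds with an additional term $2/M$, and averaging it gives the bound.

*The hard distributions.* Let $\nu=n/2$, which is even, and let $\mathcal Y$ be the set of binary vectors with exactly $\nu$ ones. Under $\mathbf P_0$, draw $(z,\tau)$ uniformly from $\{0,1\}^n\times\{1,\dots,\nu\}$. Define
$$\xi_{(z,\tau)}(y)=(-1)^{\tau+z^Ty},\qquad u=\frac1\nu\Big(z+\Big(1-\frac\tau\nu\Big)\mathbf 1\Big)\in[0,4/n]^n.$$
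An algorithm that reads $u$ is a special case of one that reads $(z,\tau)$. Labeled examples can be formed by multiplying $u$ by an independent uniform label, which the algorithm can draw from its seed.

The signs $\xi_{(z,\tau)}(y)$ are uniform and pairwise independent, and $|\mathcal Y|\ge2^n/(n+1)$. For large $n$, Lemma 3.1(i) gives Assumption 3.1 with $k=\ell=n/4$ and $r=\infty$. We take $\theta=10^{-5}n/\sqrt M$, so the hypotheses of Theorem 3.1 hold.

*The objective on $\mathcal Y$.* For $x\in\mathcal Y$, let $s=z^Tx\in\{0,\dots,\nu\}$. Then $f(u,x)=(\tau-s)_+/\nu$. Since $\nu$ is even,
$$\sum_{\tau=1}^{\nu}(-1)^\tau(\tau-s)_+=\frac{\nu-s}2+\frac{1-(-1)^s}4.$$
The character $(-1)^{z^Ty}$ is orthogonal to every affine function of $z$, because $y$ has at least two ones. It is also orthogonal to $(-1)^{z^Tx}$ unless $x=y$. By symmetry, $\mathbf E_0f(u,x)$ has a common value $F_0$ on $\mathcal Y$. Under $\mathbf P_y$, we therefore have
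$$F(x)=F_0-\frac{\theta}{4\nu^2}\mathbf 1\{x=y\}=F_0-\frac\theta{n^2}\mathbf 1\{x=y\},\qquad x\in\mathcal Y.\tag{11}$$

*Rounding.* For $x\in\mathcal X$, choose $\bar x\in\mathcal Y$ by a fixed rule so that its support contains that of $x$. Let $\beta=\|x\|_\infty$. Since $u\ge0$ and $x\le\beta\bar x$,
$$f(u,x)\ge f(u,\beta\bar x)\ge f(u,\bar x)+(1-\beta)\,u^T\bar x\,\mathbf 1\{u^T\bar x\le1\}.$$
Given $s=z^T\bar x$, the $\mathbf P_0$-expectation of $u^T\bar x\,\mathbf 1\{u^T\bar x\le1\}$ is at least
$$\frac1\nu\sum_{\tau=s+1}^{\nu}\Big(1-\frac{\tau-s}\nu\Big)=\frac{(\nu-s)(\nu+s-1)}{2\nu^2}\ge\frac{(\nu-s)(\nu-1)}{2\nu^2}.$$
We have $\mathbf E_0s=\nu/2$ and $\mathbf P_y\ge(1-\theta)\mathbf P_0$. The expectation under $\mathbf P_y$ is thus at least $(1-\theta)(\nu-1)/(4\nu)$, which exceeds $1/5$ for large $n$. Since $\varepsilon_t\le1/5$,
$$G_t(x)\ge F(\bar x)+\frac{1-\beta}5+\varepsilon_t\beta\ge G_t(\bar x).$$
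Together with (11), this shows that $G_t(x)-\min G_t\ge\theta/n^2$ whenever $\bar x\ne y$.

*Lower bound.* The rounded decision $\bar x_t$ is a function of the memory state. By Theorem 3.1, it equals a uniformly drawn $y$ with probability at most $1/2$ for large $n$. By (9), some $y$ has expected regret at least
$$\frac\theta{2n^2}-\frac{64}{\sqrt T}=\frac{10^{-5}}{2n\sqrt M}-\frac{64}{\sqrt T}.$$
This is at least $c/(n\sqrt M)$ when $T\ge Cn^2M$. ∎
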